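# The Price of Explainability for Product Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the kernel $k$-means cost can grow when the clusters must be the leaves of an axis-aligned decision tree. For product kernels $K(x,y)=\prod_i h(|x_i-y_i|)$, the known worst-case bound is $O(dk^2)$ times a factor that depends on the data. We show that neither the dimension nor the data need enter, and that the answer is governed by the smoothness of $h$. If $1-h(t)=\Theta(t^p)$ near zero, the price is $\Theta(\log k)$ for $p\le1$ and $\Theta(k^{p-1})$ for $p>1$. For every other decreasing profile we determine the exponent of $k$.

The same bounds hold for $\ell_p^p$ clustering for every $p>0$, which closes the $\log^2k$ gap left by Gamlath, Jia, Polak and Svensson. The proofs start from the observation of Phillips and Tai that a product kernel such as the Gaussian is an average of axis-aligned rectangles.

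## 1 Introduction

Kernel $k$-means [3] clusters a point set after lifting it to a reproducing kernel Hilbert space. Its clusters can have complicated shapes, and its centers are functions rather than points, so its output is hard to read. Dasgupta et al. [2] proposed describing a clustering by a decision tree with $k$ leaves and measuring the resulting loss in cost. Fleissner et al. [5] brought this question to kernels. For product kernels, their work leaves open whether the loss is bounded by a function of $k$ alone, and what that function is.

We answer both questions with an idea from coresets for kernel density estimates. Phillips and Tai [16] wrote the Gaussian kernel as an average of rectangles in order to import discrepancy bounds for rectangles. Here the faces of such random rectangles become the cuts of a tree.

**Formal definitions.** A *product kernel* is $K(x,y)=\prod_{i=1}^d h(|x_i-y_i|)$, where $h:[0,\infty)\to[0,1]$ is non-increasing and non-constant, $h(0)=1$, and $h(|s-t|)$ is positive definite. Let $\phi$ be its lifting map. A cluster $Q$ of a finite multiset $P\subset\mathbb R^d$ has cost
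$$\mathrm{cost}(Q)=\min_{z}\sum_{x\in Q}\|\phi(x)-z\|^2=\frac1{|Q|}\sum_{x,y\in Q}\big(1-K(x,y)\big).$$

Each internal node of an *interval tree* tests whether one coordinate lies in an interval. This is the model of [5]. A *threshold tree* uses only half-lines.

Compare the cheapest partition of $P$ given by an interval tree with at most $k$ leaves to the cheapest partition into $k$ arbitrary parts. The *price of explainability*, $\mathrm{price}(k)$, is the supremum of this ratio over all $d$ and $P$. The price of $\ell_p^p$ clustering is defined in the same way from $\mathrm{cost}(Q)=\min_z\sum_{x\in Q}\|x-z\|_p^p$.

Put $\psi=1-h$. We say that $\psi$ has *type $p$* if, for some constant $A$,
$$\psi(\lambda t)\le A\lambda^p\psi(t)\qquad\text{for all }\lambda\ge1,\ t>0 .$$
Since $\sqrt{2\psi(t)}=\|\phi(0)-\phi(te_1)\|$, the function $\sqrt\psi$ is subadditive. So every product kernel has type 2 with $A=4$, and $\psi(t)>0$ for $t>0$.

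**Relationship between kernel cost and coordinate-wise cost.** Draw a rectangle around $c$ with independent half-widths whose tail function is $h$. As in [16], $K(c,x)$ is the probability that it contains $x$. The expected number of coordinates in which it misses $x$ is $\Psi(x,c)=\sum_i\psi(|x_i-c_i|)$. From $1-\Psi\le K\le e^{-\Psi}$ we get
$$(1-1/e)\min\{1,\Psi\}\le1-K\le\min\{1,\Psi\}.\tag{1}$$

An *instance* consists of $P$, a set $C$ of at most $k$ centers, and an assignment $x\mapsto c(x)\in C$. For a tree with one center in each leaf, $T(x)$ denotes the center in the leaf of $x$.

**Lemma 1.** *Suppose every instance has a tree with $\sum_x\Psi(x,T(x))\le\alpha\sum_x\Psi(x,c(x))$, where $\alpha\ge1$. Then $\mathrm{price}(k)\le4\alpha$.*

*Proof.* By averaging, each optimal cluster $Q$ contains a point $c$ with $\sum_{x\in Q}(1-K(x,c))\le\mathrm{cost}(Q)$. Use these points as centers, and build the tree for the points with $\Psi(x,c(x))<1$. By (1), its cost on all of $P$ is at most
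$$2\sum_x\min\{1,\Psi(x,T(x))\}\le2\alpha\sum_x\min\{1,\Psi(x,c(x))\}\le4\alpha\sum_x\big(1-K(x,c(x))\big).\qquad\square$$

**Lemma 2.** *Let $\psi$ have type $p$, and fix an instance. There is an increasing bijection $\rho$ of $[0,\infty)$, with $\rho(t)/t$ non-increasing, such that $\psi(t)/A\le\rho(t)^p\le2\psi(t)$ for every coordinate difference $t$ in $P\cup C$. In particular $\rho$ is subadditive.*

*Proof.* The function $\inf_{\lambda\ge1}\lambda\,\psi(t/\lambda)^{1/p}$ lies between $(\psi/A)^{1/p}$ and $\psi^{1/p}$. It is non-decreasing and its ratio to $t$ is non-increasing, so it is continuous for $t>0$. Make it linear below the smallest positive coordinate difference, and add a sufficiently small multiple of $t$. $\square$

### 1.1 Known Results on Explainable Clustering

Table 1 collects the worst-case bounds.

| Paper | Price | Objective |
|---|---|---|
| Fleissner et al. [5] | $O(dk^2)$ | Gaussian kernel |
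| Fleissner et al. [5] | $O(C_P\,dk^2)$ | product kernels |
| Gupta et al. [8], Makarychev and Shan [14] | $\Theta(\log k)$ | $\ell_1$ |
| Gamlath et al. [7] | $O(k^{p-1}\log^2k)$, $\Omega(k^{p-1})$ | $\ell_p^p$, $p\ge1$ |
| Esfandiari et al. [4] | $O(k\log k)$, $\Omega(k)$ | $\ell_2^2$ |
| Gupta et al. [8] | $O(k\log\log k)$ | $\ell_2^2$ |
| **New** | $\Theta(\log k)$ | $\psi(t)=\Theta(t^p)$ near $0$, or $\ell_p^p$; $p\le1$ |
| **New** | $\Theta(k^{p-1})$ | $\psi(t)=\Theta(t^p)$ near $0$, or $\ell_p^p$; $p>1$ |
| **New** | $k^{\max\{\beta-1,0\}+o(1)}$ | every product kernel |

*Table 1: The factor $C_P$ depends on the data. The index $\beta$ is defined in Section 1.2.*

**Kernel approaches.** Fleissner et al. [5] run the greedy algorithm of [2] on surrogate features that each depend on one coordinate. Decoupling the coordinates costs them the factor $d$. Later work [6] gives distribution-dependent bounds for mixture models.

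**Random cuts.** Uniformly random cuts are optimal for $\ell_1$ [8, 14]. For $p>1$ the cuts must stay away from the centers [1, 4, 7, 12]. Reweighting the coordinates as in [7] and then applying [8] gives $O(k^{p-1}\log k)$; Kulkarni [9] also studies the $\ell_p^p$ price. Gupta et al. [8] reduce the overhead to $\log\log k$ for $p=2$, conjecture that it can be removed, and announce an extension to $p\ge2$. Lemma 1 transfers these bounds to the kernels $\exp(-\|x-y\|_p^p)$, so they are the baseline to beat.

We reuse several devices. Cuts drawn around a median with a power-law density appear in [11, 13]. Cuts that avoid tight groups of centers appear in [7, 12]. Copying points near a cut to both children is the idea behind spill trees [10], and it is used in [13] to build trees with more than $k$ leaves.

**Lower bounds.** Dasgupta et al. [2] obtain $\Omega(\log k)$ from binary codes. The polynomial bounds of [4, 7] use centers whose coordinates are permutations.

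### 1.2 Our Results

The function $A(\lambda)=\sup_{t>0}\psi(\lambda t)/\psi(t)$ is monotone and submultiplicative. Hence the index
$$\beta=\lim_{\lambda\to\infty}\frac{\log A(\lambda)}{\log\lambda}\in[0,2]$$
exists, $A(\lambda)\ge\lambda^\beta$ for $\lambda\ge1$, and $\psi$ has type $p$ for every $p>\beta$.

First, in Section 2, we show that type 1 implies price $O(\log k)$. This is a short reduction to [8].

Second, in Section 3, we show that type $p>1$ implies price $O(k^{p-1})$, using only threshold cuts. This is the main technical result. It covers the range $1<p<2$, which the method of [8] does not address, and its case $p=2$ has the order conjectured there. The proof shows that a good tree exists; we make no claim about running time.

Third, in Section 4, we adapt the known lower bound constructions to kernels and interval trees. Theorem 11 then states the classification. For example, the product Matérn kernel of smoothness $\nu$ has price $\Theta(\log k)$ for $\nu\le1/2$ and $\Theta(k^{2\nu-1})$ for $1/2<\nu<1$.

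## 2 Rough Kernels Bounded using Random Intervals

We use Theorem 1 of Gupta et al. [8]: every instance has a threshold tree with one center per leaf such that
$$\sum_x\|x-T(x)\|_1\le(1+H_{k-1})\sum_x\|x-c(x)\|_1,$$
where $H_n$ is the $n$th harmonic number.

**Theorem 3.** *If $\psi$ has type 1, then $\mathrm{price}(k)=O(\log k)$. The same holds for $\ell_p^p$ with $0<p\le1$.*

*Proof.* Take $\rho$ from Lemma 2 with exponent 1. Since $\rho(s)\le(1+s/t)\rho(t)$, the least concave majorant of $\rho$ lies between $\rho$ and $2\rho$. On the finitely many coordinate differences, this majorant is a non-negative combination of functions $t\mapsto\min\{t,s\}$, as in Pólya's criterion. Each of these is an average over intervals:
$$\min\{|a-b|,s\}=\tfrac12\int\big|\mathbb 1_{[y,y+s]}(a)-\mathbb 1_{[y,y+s]}(b)\big|\,dy .$$

So on $P\cup C$, the cost $\Psi(x,y)$ is within a constant factor of $\sum_Iz_I|\mathbb 1_I(x)-\mathbb 1_I(y)|$, a finite sum over interval tests with weights $z_I\ge0$. Apply the cited theorem to the vectors $(z_I\mathbb 1_I(x))_I$. Each threshold cut on these vectors is an interval test on $x$. Lemma 1 finishes the kernel case. For $\ell_p^p$, take $\psi(t)=t^p$ and omit Lemma 1. $\square$

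## 3 Smoother Kernels Bounded using Overlapping Rectangles

**Theorem 4.** *Let $p>1$, let $\rho$ be an increasing subadditive bijection of $[0,\infty)$, and define the metric $D(x,y)=\big(\sum_i\rho(|x_i-y_i|)^p\big)^{1/p}$. Every instance has a threshold tree with one center per leaf and*
$$\sum_xD(x,T(x))^p\le O_p(k^{p-1})\sum_xD(x,c(x))^p .$$

The usual analysis charges the diameter of the current cell to each point that is separated from its center. This is wasteful when the diameter is due to a few outlying centers. We instead build the shape of the tree first, and leave some thresholds undecided inside short windows.

The proof then rests on two facts. As one threshold slides, each node below it switches between empty and non-empty at most once, and a separated point is sent far away only near such a switch. Also, the tree can be built with few nodes of large diameter, so few switches are expensive. Most positions of each threshold are therefore cheap, and a Nash equilibrium makes these choices compatible.

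Assume $|C|=k\ge2$. The symbol $\lesssim$ hides factors that depend only on $p$. Fix
$$\gamma=\min\Big\{1,\frac{p-1}2\Big\},\qquad q=\frac p\gamma,\qquad\kappa=\frac{p-1}{2p},\qquad\delta=\frac{\kappa}{6p+q+3},\qquad m=\frac1\delta>2q .$$

**Faces of a random rectangle.** Fix an origin $o$. For each of the $2d$ directions $j=(i,\pm)$, let $u_j(y)=\rho\big(\max\{0,\pm(y_i-o_i)\}\big)$. Let $r(y)=D(o,y)$. For $\theta>0$, the test $u_j(y)>\theta$ is a threshold cut. Let $\mu$ be the measure on pairs $(j,\theta)$ with density $p\theta^{p-1}$. Then
$$\mu\{(j,\theta):\theta\le u_j(y)\}=\sum_ju_j(y)^p=r(y)^p.\tag{2}$$
Thus a Poisson process of cuts with intensity $\mu$ encloses a rectangle around $o$ that contains $y$ with probability $e^{-r(y)^p}$. For $p=2$ and $\rho(t)=t$, the distance to each face has the density $2\theta e^{-\theta^2}$ used in [16].

For points $x,c$ with $\Delta=D(x,c)$, let $I$ be the set of $(j,\theta)$ with $\theta$ between $u_j(x)$ and $u_j(c)$. Subadditivity gives $\sum_j|u_j(x)-u_j(c)|^p\le2\Delta^p$. Integration and Hölder's inequality then give
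$$\sum_j\int_{(j,\theta)\in I}|\theta-u_j(c)|^{p-1}d\theta\lesssim\Delta^p,\qquad\mu(I)\lesssim\Delta\,r(c)^{p-1}+\Delta^p.\tag{3}$$

Our origin will be the coordinate-wise median of a set $S$ of $n$ centers, so at most $n/2$ of them have $u_j>0$. Moreover,
$$\text{if at least }5n/8\text{ points of }S\text{ are within distance }s\text{ of }z,\text{ then }D(o,z)\le8s.\tag{4}$$
Indeed, in each coordinate at least $n/8$ of these points are as far from $z$ as $o$ is, so $(n/8)D(o,z)^p\le ns^p$.

**The template.** We build a random binary tree, the *template*. Each node $v$ has a set $S_v\subseteq C$, whose diameter we write $\mathrm{diam}(v)$. The sets of siblings may overlap, and the leaves are the nodes with $|S_v|=1$.

The construction proceeds in *rounds*, starting with the set $C$ at depth $\ell=1$. A round on $n$ centers is *large* if $n>k^{1-\delta}$, and *small* otherwise. It maintains a current set $M$ and a scale $R$. Let
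$$U(M)=\sum_j\max_{c\in M}u_j(c)^p,\qquad\eta=\frac1{10p\ell^4},\qquad B_\ell=\lceil\delta\ell^{-2}\log_2k\rceil .$$
Fix $R_0$ so large that $U(C)\le R_0^p$ for every origin in the bounding box of $C$.

> **Algorithm 1: a round of depth $\ell$ on a set $S$ with $n=|S|\ge2$.**
>
> Let $o$ be the coordinate-wise median of $S$, and set $M=S$.
>
> In a small round every scale is *full*. In a large round, draw a uniform offset modulo $B_\ell$; the scale $2^{-i}R_0$ is full if $i$ is congruent to the offset.
>
> For $R=R_0,R_0/2,R_0/4,\dots$:
>
> 1. While $\sum_{c\in M}r(c)^m>n(R/2)^m$, or $R$ is full and some $c\in M$ has $r(c)>R/2$, create a *peeling node*.
> 2. If the round is large, $R$ is full, and no node on the path from the root has a smaller scale: while $U(M)>k^{1-\kappa}R^p$, create a *trimming node*.
>
> A new node $v$ has $S_v=M$ and scale $R_v=R$. Its outer child starts a round of depth $\ell+1$, and its inner child becomes $M$. As soon as $|M|\le3n/4$, the round stops and $M$ starts a round of depth $\ell+1$.

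It remains to describe the children. The *window* $(j,a)$ is the interval $[a,(1+3\eta)a]$ of values of $u_j$, and its *core* $J$ is its middle third. A center $c\in M$ *reaches* the window if $u_j(c)\ge a$, and *passes* it if $u_j(c)>(1+3\eta)a$. Call $c$ *active* if $r(c)>R/4$.

- At a peeling node, a window is *admissible* if an active center passes it and $\sum(R/r(c))^p\le4^{p+1}n$, where the sum is over the centers reaching it. Centers have weights $\omega_c=1+(R/r(c))^p$.
- At a trimming node, a window is admissible if some center passes it and at most $4k^\kappa$ centers reach it. Centers have weights $\omega_c=1$.

Let $Z_v$ be the $\mu$-measure of the admissible windows. Node $v$ draws one of them from $\mu/Z_v$. Let $\Omega$ be the total weight of the centers reaching it. A point $\theta\in J$ is *clear* if $|\theta-u_j(c)|\ge|J|\omega_c/(8\Omega)$ for each such center. At least three quarters of $J$ is clear.

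Peeling nodes of large rounds are *free*, meaning that their thresholds are chosen later. The outer child of a free node receives the centers that reach the window, and the inner child receives those that do not pass it.

All other nodes are *fixed*. They draw a uniform clear threshold $\theta$, give the centers with $u_j>\theta$ to the outer child, and give the rest to the inner child.

We check that the construction is well defined. By (2) and $(1+3\eta)^p\le2$, a center $c$ passes windows of measure at least $r(c)^p/2$. By (2) and Markov's inequality, the sum condition at a peeling node fails on measure at most $(R/4)^p/4$. Hence
$$\text{each active center passes admissible windows of measure at least }r(c)^p/4.\tag{5}$$
Step 1 runs only when an active center exists, so $Z_v>0$. At a trimming node all centers have $r(c)\le R/2$, and the same reasoning gives
$$Z_v\ge U(M)/2-kR^p/(4k^\kappa)\ge k^{1-\kappa}R^p/4.\tag{6}$$

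Every node removes a center from $M$. Its outer child has between $1$ and $n/2$ centers, so its inner child is non-empty. Therefore the construction ends, a round of depth $\ell$ has $n\le(3/4)^{\ell-1}k$, and all depths are $O(\log k)$.

At scale $R$ we always have $\sum_{c\in M}r(c)^m\le nR^m$. Consequently
$$\sum_{c\in M}r(c)^p\le nR^p,\qquad r(c)\le k^\delta R\ \ (c\in M),\qquad\mathrm{diam}(v)\le2k^\delta R_v.\tag{7}$$
Fixed nodes satisfy the stronger bound $\mathrm{diam}(v)\le2R_v$.

**Time and copies.** A peeling node takes *time* $\sigma_v=R_v^p/Z_v$. A pair $(j,\theta)$ is *live* at that node if $\theta$ lies in the core of an admissible window in direction $j$.

We use two kinds of conditioning. Expectations *from the start* of a round condition on the choices that precede it. Expectations *from the middle* also condition on its offset and an initial part of its nodes, and count only the remaining nodes. Put $\Lambda=\ell^2$ from the start of a large round, and $\Lambda=\log k$ in all other cases.

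**Lemma 5.** *For every round and every center $c$ in it, the following hold.*

*(a) The expected time spent at any one scale is $\lesssim\Lambda$.*

*(b) For $b\in\{p\gamma,p\}$, we have $\mathbb E\sum_v\sigma_v(r(c)/R_v)^b\lesssim\Lambda$. The sum is over the peeling nodes of the round with $c\in S_v$.*

*(c) Each $(j,\theta)$ is live for expected time $\lesssim\log^2k$.*

*(d) The expected number of descendant rounds of any given depth that contain $c$ is $\lesssim1$ from the start, and $\lesssim\log k$ from the middle. The same holds for the number of descendant leaves that contain $c$.*

*Proof.* (a) By (5), node $v$ removes each active center with probability at least $r(c)^p/(4Z_v)\gtrsim\sigma_v$.

Suppose the scale is not full. While step 1 runs, active centers contribute at least $\frac12n(R/2)^m$ to $\sum_Mr(c)^m$. This sum starts at no more than $nR^m$, and its expected decrease is $\gtrsim\sigma_vnR^m$. So the expected time is $\lesssim1$.

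Suppose the scale is full, with $N$ active centers. The expected decrease of $H_N$ is $\gtrsim\sigma_v$, so the expected time is $\lesssim\log k$. From the start of a large round, a given scale is full with probability $1/B_\ell\lesssim\ell^2/\log k$. This proves (a).

(b) The scales $R\ge4r(c)$ contribute a geometric series, by (a). At smaller scales $c$ is active, and its term is $\lesssim r(c)^p/Z_v$. This is at most four times the probability that $v$ removes $c$, which happens at most once.

(c) Let $r^*$ be the minimum of $r(c')$ over $c'\in M$ with $u_j(c')\ge\theta$. When $(j,\theta)$ is live, admissibility and (7) give $(4^{p+1}k)^{-1/p}\le r^*/R\le k^\delta$. The ratio $r^*/R$ never decreases, and it doubles at each new scale. So once the pair is first live, it can be live for only $O(\log k)$ further scales. Apply (a) from that moment.

(d) Center $c$ is copied only when it lies in the window of a free node. This has probability at most $3p\eta\,r(c)^p/Z_v$. By (b), the round makes $\lesssim\eta\Lambda$ extra copies in expectation. From the start of a large round this is $O(\ell^{-2})$, and small rounds make no copies. Finally, $\prod_\ell(1+O(\ell^{-2}))\lesssim1$. $\square$

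**Few nodes have large diameter.** For a free node $v$ in a round on $n$ centers, define
$$\Gamma_v=nR_v^q+\sum_w\mathrm{diam}(w)^q,$$
where $w$ ranges over $v$ and its descendants with $\mathrm{diam}(w)>100R_v$. The *history* of $v$ consists of all random choices on the path from the root, including the offsets and the window of $v$.

**Lemma 6.** *Given the history of $v$, we have $\mathbb E\,\Gamma_v\lesssim nR_v^q$.*

*Proof.* **Nodes of large rounds.** Let $R^*$ be the smallest scale at which the loop of step 2 ran to completion on the path to $v$, possibly without creating a node. If there is no such scale, let $R^*=R_0$.

All rounds on this path are large, so there are at most $1+3\delta\log_2k$ of them. The scales that the path enters for the first time in one round are consecutive. At most $B_\ell$ of them lie below $R^*$, since otherwise a full one would have been completed together with its trimming loop. Therefore
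$$R^*\le2^{\sum_\ell B_\ell}R_v\le2k^{5\delta}R_v .$$

Removing centers does not increase $U$. Moving the origin to any point of the bounding box increases it by a factor of at most $2^p$, by subadditivity. So every node $w$ in the subtree of $v$ has
$$Z_w\le U(S_w)\lesssim k^{1-\kappa+5p\delta}R_v^p .$$

Trimming nodes below $v$ have scale at most $R_v$, so they do not contribute to $\Gamma_v$. A contributing peeling node has $R_w\ge k^{-\delta}R_v$ by (7), and it takes time $R_w^p/Z_w$. Summing Lemma 5(a) over these scales, one round has $\lesssim k^{1-\kappa+6p\delta}\log k$ such nodes in expectation.

By Lemma 5(d), the expected number of large rounds meeting the subtree is $\lesssim k^\delta\log^2k$. Each node contributes $\lesssim k^{q\delta}R_v^q$. By the choice of $\delta$, the total is $\lesssim k^{1-2\delta}R_v^q\log^3k\lesssim nR_v^q$.

**Nodes of small rounds.** Let $o$ be the origin at $v$, and fix $s\ge R_v$. Call a center *far* if $D(c,o)>s$. Let $f(S)$ count the far centers in $S$, and put $\Phi(S)=\sqrt{f(S)|S|}$.

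Consider a small round on a set $S$. No copies are made in its subtree. We claim that this subtree has $\lesssim\Phi(S)$ nodes $w$ with $\mathrm{diam}(w)>100s$. There are three kinds.

- At least a sixth of $S_w$ is far. The topmost such nodes have disjoint sets of total size at most $6f(S)$. So there are at most $6f(S)$ nodes of this kind.
- Both children contain far centers. There are at most $f(S)$ such nodes.
- Neither condition holds. Then (4) puts the origin at $w$ within $8s$ of $o$. Since $R_w>50s$, the active center passing the window is far. So all far centers of $S_w$ go to the outer child, which has size at most $\frac23|S_w|$.

Nodes of the third kind with sizes in $((3/2)^i,(3/2)^{i+1}]$ therefore have disjoint sets, each containing a far center. Their number is at most $\min\{f(S),(2/3)^i|S|\}\le(2/3)^{i/2}\Phi(S)$. Summing over $i$ proves the claim.

Now consider any round on a set $S$, from its start. By Lemma 5(d) and Cauchy–Schwarz, the sum of $\Phi$ over the topmost small rounds in its subtree has expectation $\lesssim\Phi(S)$.

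It remains to sum $\Phi$ over the rounds launched by the round of $v$, from $v$ onward. The outer child of $v$ and the final set $M$ each contribute at most $\Phi(S_v)$. Trimming nodes contain no far centers.

Let $w$ be a later peeling node with $f>0$ far centers, of which $f'$ stay in $M$. Put $y=\sum_{c\in S_w\text{ far}}r(c)^p/Z_w\ge f\sigma_w$. Far centers are active, so $\mathbb E[f-f']\ge y/4$. By (2) and (7), the outer child has in expectation at most $y$ far centers, and at most $n\sigma_w\le ny/f$ centers in all. Its expected value of $\Phi$ is thus at most
$$y\sqrt{n/f}\le8\sqrt n\;\mathbb E\big[\sqrt f-\sqrt{f'}\big].$$

These bounds telescope. Since $f(S_v)\le n(R_v/s)^m$, the expected number of small-round nodes below $v$ with diameter above $100s$ is $\lesssim n(R_v/s)^{m/2}$. Multiply by $(200s)^q$ and sum over $s=2^iR_v$, $i\ge0$. The sum is $\lesssim nR_v^q$ because $m>2q$. $\square$

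**Charges.** Fix $x\in P$, and write $c=c(x)$ and $\Delta=D(x,c)$. From now on, sums and maxima over nodes include only internal nodes whose set contains $c$.

Let $J_v^x$ be the set of clear thresholds in the core $J_v$ that separate $x$ from $c$. Put $\tau=|\theta-u_j(c)|/|J_v|$. A center that does not reach the window has $\tau\ge1$. So every clear threshold satisfies
$$\tau\gtrsim\min\{1,\omega_c/n\}\ge1/n\ \text{ at peeling nodes},\qquad\tau\gtrsim k^{-\kappa}\ \text{ at trimming nodes}.\tag{8}$$

Define the *charge* of a peeling node by
$$\chi_v(x)=\frac{R_v^p}{|J_v|}\int_{J_v^x}(n\tau)^\gamma\,d\theta .$$
For a trimming node, let $\chi_v(x)=R_v^p|J_v^x|/|J_v|$. By (8), both kinds satisfy
$$R_v^p\,|J_v^x|/|J_v|\lesssim\chi_v(x).\tag{9}$$

**Lemma 7.** *We have $\mathbb E\sum_v\chi_v(x)\lesssim k^{p-1}\Delta^p$. Given the history of a node, the sum over its proper descendants has expectation $\lesssim k^{p-1}\Delta^p\log k$.*

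*Proof.* A value $\theta$ lies in the core of $(j,a)$ for a range of $a$ of length at most $\eta\theta$, and then $\eta\theta/2\le|J|\le\eta\theta$. So for any $g\ge0$, averaging over the window of $v$ gives
$$\mathbb E\,\frac1{|J_v|}\int_{J_v}g(j,\theta)\,d\theta\le\frac2{Z_v}\int g\,d\mu .\tag{10}$$
At a peeling node, the right side may be restricted to live pairs.

Let $t=|\theta-u_j(c)|$, so that $\theta\le2t/(\eta\tau)$. At a peeling node, (8) and $p-1-\gamma\ge\gamma$ show that clear thresholds satisfy
$$\theta^{p-1}(n\tau)^\gamma\lesssim(t/\eta)^{p-1}n^\gamma\tau^{-(p-1-\gamma)}\lesssim(t/\eta)^{p-1}\Big(n^{p-1}\big(r(c)/R_v\big)^{p\gamma}+n^\gamma\Big).$$
Insert this in (10). Sum the first term over the round with Lemma 5(b), sum the second with Lemma 5(c), and integrate with (3). The peeling nodes of one round have expected charge
$$\lesssim\eta^{1-p}\big(\Lambda n^{p-1}+k^{(p-1)/2}\log^2k\big)\Delta^p .$$

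A round has at most $k$ trimming nodes. By (3), (6), (8) and (10), each has expected charge $\lesssim k^{\kappa-1}(k^\kappa/\eta)^{p-1}\Delta^p$. Since $p\kappa=(p-1)/2$, their total is within the same bound.

Now sum over rounds using Lemma 5(d). In large rounds, the terms containing $\Lambda n^{p-1}$ add up to
$$\lesssim\sum_\ell\ell^{4(p-1)+2}(3/4)^{(\ell-1)(p-1)}k^{p-1}\Delta^p\lesssim k^{p-1}\Delta^p .$$
All other terms add up to at most $k^{(1-\delta)(p-1)}\Delta^p$ times a power of $\log k$. Starting from the middle of a round loses at most a factor $\log k$. $\square$

**Choosing the thresholds.** Fix the template, and give every free node a threshold in its core. Every point of $\mathbb R^d$ is now routed to a leaf. Call a node *occupied* if some center is routed through it.

A center routed through $w$ belongs to $S_w$, so each leaf receives at most one center. Deleting the unoccupied nodes and contracting the nodes left with one child gives a threshold tree $T$ with one center per leaf. If $x$ is routed through an occupied node $w$, then $T(x)\in S_w$.

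For $c\in S_v$, define a penalty $Q_v(c)$ as follows.

- If $v$ is fixed, or $c$ lies outside its window, let $Q_v(c)=\mathrm{diam}(v)$.
- Otherwise, if $c$ is not routed through $v$, let $Q_v(c)=0$.
- Otherwise, consider the *detour* of $c$. It starts at $v$, takes the child that $c$ does not take, and then routes $c$ as usual. Let $Q_v(c)$ be the diameter of its last occupied node.

All sets on a detour contain $c$. Its leaf is unoccupied, because the set of that leaf is $\{c\}$ and $c$ is routed elsewhere.

Let $X_v$ indicate that the threshold of $v$ separates $x$ from $c=c(x)$. Then
$$D(c,T(x))^p\le\sum_vX_vQ_v(c)^p+\sum_{v\text{ free}}X_v\max_{w\text{ below }v}X_w\,\mathrm{diam}(w)^p.\tag{11}$$
To see this, let $v$ be the first node at which the routes of $x$ and $c$ part. If there is none, then $T(x)=c$. If $v$ is fixed or $c$ is outside its window, use $T(x)\in S_v$. Otherwise $x$ starts along the detour of $c$. Either it reaches the last occupied node of the detour, or it leaves the detour at an occupied node $w$ with $X_w=1$. In both cases that node's set contains $c$ and $T(x)$.

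**Lemma 8.** *For every template, the free thresholds can be drawn independently, each with density at most $2/|J_v|$ on the clear part of its core, so that every free node satisfies*
$$\mathbb E\sum_{x:\,c(x)\in S_v}X_vQ_v(c(x))^p\lesssim\Big(\frac{\Gamma_v}{nR_v^q}\Big)^\gamma\sum_{x:\,c(x)\in S_v}\chi_v(x).$$

*Proof.* Regard each free node as a player. Its strategies are the densities just described, and its loss is the left side.

Subdivide each core at the values $u_j(y)$, $y\in P\cup C$, and at the endpoints of the clear set. The losses depend only on the probabilities of the pieces. These probabilities range over a polytope for each player, and the losses are multilinear in them. Nash's theorem [15] states that every finite game has a mixed equilibrium. Apply it with the vertices of these polytopes as pure strategies. It now suffices to find one good strategy for $v$ against the equilibrium strategies of the others.

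Fix the other thresholds, and let $j$ be the direction of $v$. For a node $w'$ below $v$, consider the centers that satisfy every test on the path from the root to $w'$, except possibly the test at $v$. If there are any, let $b(w')$ be their largest value of $u_j$ when $w'$ is on the outer side of $v$, and their smallest value otherwise. As the threshold $\theta$ of $v$ moves, $w'$ switches between occupied and unoccupied exactly at $b(w')$.

Let $\nu$ put mass $\mathrm{diam}(w)^q$ at $b(w')$ for each such $w'$ whose parent $w$ has diameter above $100R_v$. This measure does not depend on $\theta$, and its total mass is at most $2\Gamma_v$.

Suppose $c$ has a detour, and let $w'$ be its first unoccupied node. Then $c$ is one of the centers considered for $w'$, so $b(w')$ lies between $\theta$ and $u_j(c)$. Thus, for every $c$ in the window and $t=|\theta-u_j(c)|$,
$$Q_v(c)^q\le(100R_v)^q+\nu([\theta-t,\theta+t]).$$

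Let $\bar\nu$ be the average of $\nu$ over the other thresholds. The Hardy–Littlewood inequality states that the set where $\sup_{t>0}\bar\nu([\theta-t,\theta+t])/t$ exceeds $\alpha$ has length $O(\bar\nu(\mathbb R)/\alpha)$. So, outside a set of length $|J_v|/4$, we have $\bar\nu([\theta-t,\theta+t])\lesssim\Gamma_vt/|J_v|$ for all $t$.

Let $v$ play uniformly on the clear thresholds with this property. They cover at least half of $J_v$, so this is a valid strategy. For each of them, (8) gives $R_v^q\lesssim\Gamma_v\tau$, and hence $\mathbb E\,Q_v(c)^q\lesssim\Gamma_v\tau$. The same bound holds for $c$ outside the window, where $\tau\ge1$ and $\mathrm{diam}(v)^q\lesssim\Gamma_v$.

Since $p=q\gamma$ and $\gamma\le1$, Jensen's inequality gives $\mathbb E\,Q_v(c)^p\lesssim(\Gamma_v\tau)^\gamma$. Integrate over $J_v^x$ and sum over $x$. $\square$

*Proof of Theorem 4.* Put $\pi_w=X_w$ for fixed nodes and $\pi_w=2|J_w^x|/|J_w|$ for free nodes. Let
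$$Y_v=\min\Big\{\mathrm{diam}(v)^p,\ \sum_{w\text{ below }v}\pi_w\,\mathrm{diam}(w)^p\Big\}.$$
By (11), Lemma 8 and the independence of the free thresholds, every template has thresholds for which
$$\sum_xD(c(x),T(x))^p\lesssim\sum_x\Big[\sum_{v\text{ fixed}}X_vR_v^p+\sum_{v\text{ free}}\Big(\frac{\Gamma_v}{nR_v^q}\Big)^\gamma\chi_v(x)+\sum_{v\text{ free}}\pi_vY_v\Big].$$
The right side depends only on the template. We bound its expectation for each $x$.

The first inner sum has expectation $\lesssim k^{p-1}\Delta^p$, by (9) and Lemma 7. So does the second, by Lemma 6, Jensen's inequality and Lemma 7, because the history of $v$ determines $\chi_v(x)$.

For the third, condition on the history of $v$, which determines $\pi_v$. By (7), (9) and Lemma 7,
$$\mathbb E\,Y_v\lesssim k^{p\delta}\min\{R_v^p,\ k^{p-1}\Delta^p\log k\}\lesssim R_v^p\,k^{2p\delta}\,\xi\log k,\qquad\xi=\min\Big\{1,\frac{k^{p-1}\Delta^p}{r(c)^p}\Big\},$$
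with $\xi=1$ if $r(c)=0$. By (10) and Lemma 5(c), one round has $\mathbb E\sum_{v\text{ free}}\pi_vR_v^p\lesssim\mu(I)\log^2k$. By (3) and $\min\{1,y\}\le y^{(p-1)/p}$, we have $\xi\,\mu(I)\lesssim k^{(p-1)^2/p}\Delta^p$.

Summing over rounds with Lemma 5(d), the third sum has expectation
$$\lesssim k^{(p-1)^2/p+2p\delta}\Delta^p\log^4k\lesssim k^{p-1}\Delta^p,$$
because $2p\delta<(p-1)/p$. Some template does at least as well as the expectation. The triangle inequality $D(x,T(x))\le\Delta+D(c,T(x))$ completes the proof. $\square$

Combining Theorem 4 with Lemmas 1 and 2, or taking $\rho(t)=t$, gives the following.

**Corollary 9.** *If $\psi$ has type $p>1$ with constant $A$, then $\mathrm{price}(k)=O_p(Ak^{p-1})$. For $p>1$, the price of $\ell_p^p$ clustering is $O_p(k^{p-1})$. Threshold trees attain both bounds.*

## 4 Lower Bounds for Interval Trees

We use the instances of [2] and of [4, 7], and check that they remain hard for kernel costs and interval tests.

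**Construction.** Let $k>8$, $d=\lceil36\ln k\rceil$ and $t>0$. Each instance has $k$ centers, each repeated $N$ times, and some *satellites*.

In the *code instance*, the centers lie in $\{0,t\}^d$, and any two differ in at least $d/4$ coordinates. The satellites of a center are its $d$ neighbors in the cube.

In the *permutation instance*, every coordinate assigns the values $t,2t,\dots,kt$ to the centers in some order. Any two centers differ by at least $kt/8$ in at least $d/2$ coordinates. The satellites of $c$ are the $2d$ points $c\pm te_i$.

Both instances exist. Choose the coordinates independently at random. A given pair of centers is too close in one coordinate with probability $1/2$ in the first case, and at most $1/3$ in the second. By Hoeffding's inequality, the pair violates the requirement with probability at most $e^{-d/18}\le k^{-2}$, and a union bound applies.

**Analysis.**

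**Lemma 10.** *For every product kernel and every $t>0$,*
$$\mathrm{price}(k)=\Omega\Big(\frac{\min\{1,d\psi(t)\}}{d\psi(t)}\log k\Big)\qquad\text{and}\qquad\mathrm{price}(k)=\Omega\Big(\frac{\min\{1,d\psi(kt/8)\}}{dk\,\psi(t)}\Big).$$
*The price of $\ell_p^p$ clustering is $\Omega_p(\log k+k^{p-1})$.*

*Proof.* In both instances the optimal cost is $O(dk\psi(t))$. Let $N\to\infty$. A tree with two distinct centers in one leaf has unbounded cost, so we may assume that each leaf holds exactly one center. The mean of a leaf then tends to the lift of its center. The cost of the tree therefore tends to $2\sum_x(1-K(x,T(x)))$.

In the code instance, each node separates the values $0$ and $t$ of some coordinate, and no coordinate repeats along a path. So a center at depth $b$ loses $b$ satellites. The average depth is at least $\log_2k$. By (1), each lost satellite costs $\Omega(\min\{1,d\psi(t)\})$, which gives the first bound.

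In the permutation instance, the root separates two consecutive values of some coordinate. It therefore separates a satellite from its center. By (1), that satellite costs $\Omega(\min\{1,d\psi(kt/8)\})$, which gives the second bound.

For $\ell_p^p$, the same argument applies with $\psi(t)=t^p$ and without truncation at 1. $\square$

**Theorem 11.**

*(a) Every product kernel has $\mathrm{price}(k)=O(k)$ and $\mathrm{price}(k)=k^{\max\{\beta-1,0\}+o(1)}$.*

*(b) If $1-h(t)=\Theta(t^p)$ as $t\to0$, then $\mathrm{price}(k)=\Theta(\log k)$ for $0<p\le1$, and $\mathrm{price}(k)=\Theta(k^{p-1})$ for $1<p\le2$.*

*(c) The price of $\ell_p^p$ clustering is $\Theta(\log k)$ for $0<p\le1$, and $\Theta_p(k^{p-1})$ for $p>1$.*

*For $p>1$, the bounds in (b) and (c) also hold when only threshold trees are allowed.*

*Proof.* (a) Every $\psi$ has type 2, and has type $p$ for all $p>\beta$. So Corollary 9 gives the upper bounds. Since $\psi\le1$, taking the supremum over $t$ in Lemma 10 gives
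$$\mathrm{price}(k)=\Omega\big(A(k/8)/(dk)\big)=\Omega(k^{\beta-1}/\log k).$$
Also, $\mathrm{price}(k)\ge1$.

(b) Here $\psi(t)=\Theta(\min\{1,t^p\})$ for all $t>0$, so $\psi$ has type $p$. Theorem 3 and Corollary 9 give the upper bounds. Letting $t\to0$ in Lemma 10 gives the lower bounds.

(c) Combine Theorem 3, Corollary 9 and Lemma 10. $\square$
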